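# STEP LENGTHS WHICH END A NEWTON DERIVED METHOD IN n STEPS: REGULAR QUADRATIC SYSTEMS, AND SMOOTH SYSTEMS NEAR A REGULAR SOLUTION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Pshenichnyi [13] and Robinson [14] carried Newton's method over to mixed systems of equations and inequalities by moving along a shortest solution of the linearized system. Polak and Teodoru [10] added a step length rule and the reuse of Jacobians. More recently, Polyak and Tremba [11] gave step length rules for underdetermined equations in arbitrary norms. These results produce a solution as a limit. Finite termination is classical for linear equations [5]. It is also known for inequalities alone, where one can aim at the interior of the solution set [7], [9], but there the number of steps depends on the data.

The global theorem of [10] assumes Robinson's LI condition on a level set, which is made compact by adjoining a ball constraint. We shall see that the LI condition cannot hold on all of that set. We shall also see that, without the ball, the algorithm can fail on a quadratic system which satisfies the LI condition everywhere. Is this the fault of the Newton directions or of the step lengths? How many steps would be needed if the step lengths were chosen as well as possible?

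We show that, for a quadratic system in $n$ unknowns whose linearizations are all regular, every starting point admits step lengths in $[0,2]$ which lead to an *exact* solution in at most $n$ steps. Neither $n$ nor $2$ can be reduced. The same conclusion holds for any continuously differentiable system started close enough to a regular solution, even if the Jacobian is evaluated only once.

The directions used are least-norm Newton directions, in any norm and with ties suitably broken. There is one correction: after a step of length exactly $0$ or $2$, the new direction may be averaged with the preceding one, reversed in the second case. The correction cannot be omitted in general. For $n$ quadratic equations in $n$ unknowns it has no effect, and the result then concerns the ordinary damped Newton method. These are existence theorems, and we do not give an efficient rule for finding the step lengths.

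The proof adapts Fan's count of alternating simplices [3], [12] to a cube of step lengths. For quadratic systems it uses the classical symmetry of conjugate points with respect to a quadric. Doubled Newton steps and the interval $[0,2]$ occur in work on Riccati equations [2], [4]. We make no claim of novelty for the solvability which our global theorem implies. For square systems it follows from [8], and related topological results are in [1].

## 2. The Algorithm: Termination

We wish to find $z\in\mathbb R^n$ satisfying

$$g(z)=0,\qquad f(z)\le 0, \tag{1}$$

where $g:\mathbb R^n\to\mathbb R^m$ and $f:\mathbb R^n\to\mathbb R^q$ are continuously differentiable. We call (1) *quadratic* if all components are polynomials of degree at most two. Components of vectors carry superscripts. We write

$$h\triangleq\begin{bmatrix}g\\ f\end{bmatrix},\qquad H\triangleq\frac{\partial h}{\partial z},\qquad N(z,w)\triangleq h(z)+H(z)w, \tag{2}$$

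$$K\triangleq\{0\}^m\times(-\infty,0]^q,\qquad r(y)\triangleq\min_{x\in K}\|y-x\|_\infty,\qquad L(y,A)\triangleq\{v\mid y+Av\in K\}. \tag{3}$$

The function $r$ is convex and has Lipschitz constant 1. The symbol $\|\cdot\|$ denotes an arbitrary fixed norm on $\mathbb R^n$, and also the operator norm from that norm to $\|\cdot\|_\infty$.

**Definition:** A pair $(y,A)$ is *regular* if the first $m$ rows of $A$ are linearly independent and some $v\in L(y,A)$ makes the last $q$ components of $y+Av$ negative. A point $z$ is *regular* if $(h(z),H(z))$ is regular. ¤

The LI condition at $z$ requires that $\lambda^TH(z)\ne0$ for every nonzero $\lambda$ whose last $q$ components are nonnegative. By Motzkin's theorem of the alternative, it implies that $z$ is regular. Every point is also regular when $g$ is affine with linearly independent gradients, $f$ is convex, and some $\bar z$ satisfies $g(\bar z)=0$, $f(\bar z)<0$: take $v=\bar z-z$.

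**Algorithm**

**Data:** $z_0\in\mathbb R^n$ and $\theta=(\theta_1,\dots,\theta_n)\in[-1,3]^n$. Either $A(z)\equiv H(z)$ (current Jacobians) or $A(z)\equiv H(z_0)$ (frozen Jacobian).

**Step 0:** For $j=1,\dots,n$, let $\alpha_j$ be the point of $[0,2]$ nearest to $\theta_j$, and let $\delta_j=\alpha_j-\theta_j$. Set $i=0$.

**Step 1:** If $z_i$ solves (1), stop (*termination*). Otherwise, if $(h(z_i),A(z_i))$ is not regular, stop (*breakdown*).

**Step 2:** Find a solution $v_i$ of

$$\min\{\|v\|\mid v\in L(h(z_i),A(z_i))\}. \tag{4}$$

**Step 3:** If $i=0$, set $w_0=v_0$. Otherwise set

$$w_i=(1-|\delta_i|)v_i+\delta_iw_{i-1}. \tag{5}$$

**Comment:** If $\theta_i\in[0,2]$, then $w_i=v_i$. If $\delta_i>0$, then $z_i=z_{i-1}$. If $\delta_i<0$, then $z_i=z_{i-1}+2w_{i-1}$.

**Step 4:** If $i=n$, stop. Otherwise set $z_{i+1}=z_i+\alpha_{i+1}w_i$, increase $i$ by one and return to step 1. ¤

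A *run* from $z_0$ is specified by $\theta$ and, when (4) has several solutions, by the choice among them. A run takes at most $n$ steps.

The analysis has three parts. First we prove a theorem of Borsuk–Ulam type for cubes. Next we deduce that some run stops in step 1 or ends with $w_n=0$. Finally we exclude the second possibility, locally for smooth systems and globally for quadratic ones.

**Lemma 1:** Let $I=[-1,3]$, and let $W_k:I^k\to\mathbb R^n$, $k=0,\dots,n$, be continuous, where $I^0$ is a point. Suppose that for $1\le k\le n$ and $\theta\in I^{k-1}$,

$$W_k(\theta,-1)=W_{k-1}(\theta),\qquad W_k(\theta,3)=-W_{k-1}(\theta), \tag{6}$$

and that for $1\le i<k$,

$$W_k(\theta_1,\dots,\theta_{i-1},3,\theta_{i+1},\dots,\theta_k)=W_k(\theta_1,\dots,\theta_{i-1},-1,2-\theta_{i+1},\theta_{i+2},\dots,\theta_k). \tag{7}$$

Then $W_n$ has a zero.

**Proof:** Suppose that it has none. By (6), no $W_k$ has a zero.

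Divide $I$ into equal parts and triangulate each $I^k$ by the barycentric subdivision of the resulting grid of cubes. This triangulation is invariant under the reflections $\theta_i\mapsto2-\theta_i$, and it induces the triangulation of $I^{k-1}$ on each facet of $I^k$.

At a vertex $\theta$, let $j$ be the least index with $|W_k^j(\theta)|=\|W_k(\theta)\|_\infty$. Label the vertex $j$ or $-j$ according to the sign of $W_k^j(\theta)$. The $W_k$ are uniformly continuous and bounded away from zero. Hence, on a fine enough grid, no simplex carries two opposite labels.

Call a $d$-simplex *positive* if its labels are $j_0,-j_1,j_2,\dots,(-1)^dj_d$ with $0<j_0<\dots<j_d$. Call it *negative* if its labels are the negatives of such a list, and *alternating* in either case.

We claim that a $k$-simplex, $k\ge1$, has an odd number of positive facets if and only if it is alternating. An alternating simplex has exactly one, obtained by deleting its last label if it is positive and its first if it is negative. Now take a simplex which is not alternating but has a positive facet, and let $\ell$ be the label of the remaining vertex. If $\ell$ repeats a label, there are exactly two positive facets. Otherwise $|\ell|$ is new. When the labels are ordered by absolute value, $\ell$ then has exactly one neighbor of its own sign. The positive facets are obtained by deleting either $\ell$ or that neighbor, so there are again two. This proves the claim.

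Let $a_k$ be the number of alternating $k$-simplices in $I^k$. An interior $(k-1)$-simplex belongs to two $k$-simplices, and a boundary one to just one. Hence $a_k$ has the parity of the number of positive $(k-1)$-simplices on the boundary of $I^k$.

For $i<k$, the facets $\theta_i=-1$ and $\theta_i=3$ contain equally many of these, by (7). By (6), the facet $\theta_k=-1$ contains as many as there are positive $(k-1)$-simplices in $I^{k-1}$, and the facet $\theta_k=3$ contains as many as there are negative ones. Thus $a_k\equiv a_{k-1}\pmod 2$.

Since $a_0=1$, the number $a_n$ is odd. But an alternating $n$-simplex needs $n+1$ distinct absolute values among its labels, and only $n$ are available. ¤

**Lemma 2:** For every $z_0$ and either choice of $A(\cdot)$, some run stops in step 1 or ends with $w_n=0$.

**Proof:** First replace the objective in (4) by $\|v\|+\varepsilon\|v\|_2^2$, with $\varepsilon>0$. The minimizer $v(z)$ is then unique. By Proposition 6 of the Appendix, it is continuous on the open set where $(h(z),A(z))$ is regular.

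For $\tau\in I$, let $\alpha$ be the point of $[0,2]$ nearest to $\tau$, and let $\delta=\alpha-\tau$. For $p=(z,w)$ define

$$P(p,\tau)\triangleq\big(z+\alpha w,\ (1-|\delta|)\,v(z+\alpha w)+\delta w\big),\qquad Tp\triangleq(z+2w,-w). \tag{8}$$

The modified algorithm computes $(z_i,w_i)=P((z_{i-1},w_{i-1}),\theta_i)$. Replacing $\tau$ by $2-\tau$ replaces $(\alpha,\delta)$ by $(2-\alpha,-\delta)$. Therefore

$$P(p,-1)=p,\qquad P(p,3)=Tp,\qquad P(Tp,\tau)=P(p,2-\tau). \tag{9}$$

If no modified run stops in step 1, then $w_k$ is a continuous function $W_k$ of $(\theta_1,\dots,\theta_k)$ on all of $I^k$. The identities (9) give (6) and (7), so $W_n$ has a zero. This proves the lemma for the modified algorithm.

Now let $\varepsilon_l\downarrow0$, and choose for each $l$ a modified run $(z_{i,l},v_{i,l},w_{i,l})$ with the stated property. Passing to a subsequence, we may assume that their parameter vectors converge to some $\theta$. We construct a run of the original algorithm with parameter $\theta$ by induction.

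Suppose that it has been constructed as far as $z_i$, with $z_{i,l}\to z_i$ and, if $i\ge1$, $w_{i-1,l}\to w_{i-1}$. If it stops at $z_i$ in step 1, we are done. Otherwise the modified runs do not stop there for large $l$, because the points which pass step 1 form an open set. By Proposition 6, a subsequence of $v_{i,l}$ converges to a solution $v_i$ of (4). With this choice, $w_{i,l}\to w_i$. If $i<n$, then $z_{i+1,l}\to z_{i+1}$ and the induction continues. If $i=n$, then $w_{n,l}=0$ for large $l$, and so $w_n=0$. ¤

**Lemma 3:** For all $z,w\in\mathbb R^n$,

$$N(z+2w,-w)-N(z,w)=\int_0^1[H(z+sw)-H(z)]w\,ds+\int_1^2[H(z+sw)-H(z+2w)]w\,ds. \tag{10}$$

If (1) is quadratic, then $N(z+2w,-w)=N(z,w)$.

**Proof:** Formula (10) follows from $h(z+2w)-h(z)=\int_0^2H(z+sw)w\,ds$. If $H$ is affine, the two integrals in (10) equal $\pm\frac12[H(z+w)-H(z)]w$ and cancel. ¤

**Theorem 1 (Local Termination):** Let $h$ be continuously differentiable, let $\hat z$ be a regular solution of (1), and let $\gamma>0$. There is a neighborhood $U$ of $\hat z$ such that, for every $z_0\in U$ and with either current or frozen Jacobians:

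(i) no run breaks down, and all directions in all runs satisfy $r(N(z_i,w_i))\le\gamma\|w_i\|$;

(ii) some run reaches an exact solution of (1) in at most $n$ steps.

**Proof:** By Proposition 6 there are a ball $B=\{z\mid\|z-\hat z\|\le\rho\}$ and constants $\mu,M>0$ such that, for $z,z'\in B$, the pair $(h(z),H(z'))$ is regular and

$$\min\{\|v\|\mid v\in L(h(z),H(z'))\}\le\mu\,r(h(z)),\qquad\|H(z)\|\le M. \tag{11}$$

Define

$$\omega\triangleq\max_{z,z'\in B}\|H(z)-H(z')\|,\quad c\triangleq1+2\mu M,\quad\kappa_0\triangleq0,\quad\kappa_i\triangleq2c(\kappa_{i-1}+2\omega). \tag{12}$$

Reducing $\rho$ preserves (11) and makes $\omega$ arbitrarily small. We may therefore assume that $\kappa_n\le\min\{\gamma,1/(4\mu)\}$. Let $U=\{z\mid\|z-\hat z\|<\rho c^{-n}\}$, and consider any run from a point of $U$.

Put $d_i=\max_{j\le i}\|z_j-\hat z\|$. If $d_i\le\rho$, then (5) and (11) give

$$\|w_i\|\le\max_{j\le i}\|v_j\|\le\mu Md_i,$$

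and hence $d_{i+1}\le cd_i$. Thus the run stays in $B$ and cannot break down.

We next show by induction that

$$e_i\triangleq r(N(z_i,w_i))\le\kappa_i\|w_i\|. \tag{13}$$

We have $e_0=0$, because $A(z_0)=H(z_0)$. For $i\ge1$ put $\kappa=\kappa_{i-1}+2\omega$, and write

$$w_i=(1-t)v_i+tu,\qquad t=|\delta_i|,\quad u=(\operatorname{sgn}\delta_i)\,w_{i-1}.$$

Since $\|H(z_i)-A(z_i)\|\le\omega$, we have $r(N(z_i,v_i))\le\kappa\|v_i\|$. If $t>0$, we also have $r(N(z_i,u))\le\kappa\|u\|$. For $\delta_i>0$ this follows from the induction hypothesis. For $\delta_i<0$ it follows from that hypothesis and (10), whose right side has norm at most $2\omega\|w_{i-1}\|$.

Using the convexity of $r$ and the inequality $t\|u\|\le\|w_i\|+\|v_i\|$, we obtain

$$e_i\le\kappa\big[(1-t)\|v_i\|+t\|u\|\big]\le\kappa\big[\|w_i\|+2\|v_i\|\big]. \tag{14}$$

On the other hand, by (11),

$$\|v_i\|\le\mu\,r(h(z_i))\le\mu\big(e_i+M\|w_i\|\big). \tag{15}$$

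Hence $e_i\le\kappa c\|w_i\|+2\mu\kappa e_i$. Since $2\mu\kappa\le2\mu\kappa_n\le\frac12$, this gives (13) and proves (i).

If a run ended with $w_n=0$, then (13) would give $r(h(z_n))=0$, and the run would already have stopped in step 1. By Lemma 2, some run therefore stops in step 1. By (i), it does so at a solution. ¤

**Theorem 2:** Let (1) be quadratic and let current Jacobians be used. Then, for every $z_0\in\mathbb R^n$:

(i) all directions in all runs solve the linearized system exactly, that is, $N(z_i,w_i)\in K$;

(ii) some run reaches, in at most $n$ steps, either a solution of (1) or a point which is not regular.

In particular, if every point which does not solve (1) is regular, then from every $z_0$ some run reaches an exact solution in at most $n$ steps.

**Proof:** We prove (i) by induction. It holds whenever $w_i=v_i$. If $\delta_i>0$, then $z_i=z_{i-1}$, so $N(z_i,w_{i-1})\in K$. If $\delta_i<0$, Lemma 3 gives $N(z_i,-w_{i-1})=N(z_{i-1},w_{i-1})\in K$. In both cases $w_i$ is a convex combination of two points of the convex set $L(h(z_i),H(z_i))$.

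By (i), $w_n=0$ would imply $h(z_n)\in K$, in which case the run would have stopped in step 1. Statement (ii) now follows from Lemma 2. ¤

**Corollary 1:** Let $g:\mathbb R^n\to\mathbb R^n$ be quadratic, with Jacobian $G$. Suppose that $G$ is nowhere singular, or that $z_0$ is sufficiently close to a zero of $g$ at which $G$ is nonsingular. Then there are $k\le n$ and $\alpha_1,\dots,\alpha_k\in[0,2]$ for which the iteration

$$z_{i+1}=z_i-\alpha_{i+1}G(z_i)^{-1}g(z_i) \tag{16}$$

gives $g(z_k)=0$.

**Proof:** Theorem 2 in the first case, and Theorem 1 in the second, provide a terminating run with current Jacobians. Each linearized system has only one solution, so $w_i=-G(z_i)^{-1}g(z_i)$ by Theorem 2(i). ¤

**Corollary 2:** Let $H$ be Lipschitz continuous on $\mathbb R^n$ and let every point be regular. Suppose that, for some $\mu$, the value of (4) with current Jacobians is at most $\mu\,r(h(z))$ at every $z$. Then from every starting point a solution can be reached by finitely many damped Newton steps followed by one run.

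**Proof:** Let $\Lambda$ be the Lipschitz constant and write $r_i=r(h(z_i))$. Fix $\alpha\in(0,1]$ with $\alpha\Lambda\mu^2r_0\le1$. The steps $z_{i+1}=z_i+\alpha v_i$ give, by induction,

$$r_{i+1}\le(1-\alpha)r_i+\tfrac12\Lambda\alpha^2\mu^2r_i^2\le(1-\alpha/2)r_i.$$

Thus $\sum\|v_i\|<\infty$, and $z_i$ converges to a regular solution. Some $z_i$ lies in the neighborhood provided by Theorem 1. ¤

## 3. Number of Steps and Choice of Step Lengths

We first show that the number $n$, the interval $[0,2]$, the restriction on the degree in Theorem 2 and the correction (5) are all needed. We then return to the algorithm of [10]. Current Jacobians are used throughout. By the *uncorrected iteration* we mean

$$z_{i+1}=z_i+\alpha_{i+1}v_i,\qquad v_i\text{ a solution of (4)}. \tag{17}$$

**Proposition 1:** (a) For every $n$ there are a single quadratic inequality, satisfying the LI condition everywhere, and a point $z_0$, such that no run in the Euclidean norm terminates in fewer than $n$ steps.

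(b) For the equations $(z^j)^2-1=0$, $j=1,\dots,n$, and almost every $z_0$ with positive components, no run terminates in fewer than $n$ steps.

**Proof:** (a) Let $D=\operatorname{diag}(0,1,\dots,n-1)$, $b=(1,\dots,1)^T$, $z_0=0$ and

$$f(z)=\tfrac12z^TDz+b^Tz+c.$$

The LI condition holds because $\partial f/\partial z^1=1$. Each $v_i$ is a multiple of $Dz_i+b$. By induction, $z_i\in V_i$ and $w_i\in V_{i+1}$, where $V_i=\{p(D)b\mid\deg p<i\}$.

A nonzero polynomial of degree less than $n-1$ cannot vanish at all of $1,\dots,n-1$. Hence $z^TDz$ is positive definite on $V_{n-1}$. For large $c$ we have $f>0$ on $V_{n-1}$.

(b) By Theorem 2(i), each component is transformed by

$$\phi_\alpha(x)=(1-\alpha/2)x+\alpha/(2x).$$

For $\alpha\in[0,2]$, this map preserves $(0,\infty)$, fixes 1 and is at most two-to-one. Thus each $(\alpha_1,\dots,\alpha_{n-1})$ takes only finitely many starting points to $(1,\dots,1)$. All these starting points together form a semialgebraic set of dimension at most $n-1$, which has measure zero. ¤

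**Proposition 2:** (a) Let $0<\bar\alpha<2$ and let $k$ be a positive integer. There are a quadratic inequality in one unknown, regular everywhere, and a point $z_0$, such that (17) with step lengths in $[0,\bar\alpha]$ cannot reach a solution in $k$ steps.

(b) For the equation $z+z^3=0$, every point is regular, but no run from $z_0>1$ terminates.

**Proof:** (a) Take $f(z)=z^2-\varepsilon$ and $z_0=1$. As long as $z_i>\sqrt\varepsilon$, we have $z_{i+1}\ge(1-\bar\alpha/2)z_i$. Choose $0<\varepsilon<(1-\bar\alpha/2)^{2k}$.

(b) Here $n=1$ and $2|v_0|=2z_0(1+z_0^2)/(1+3z_0^2)<z_0$. ¤

**Proposition 3:** The termination statements of Theorems 1 and 2 are both false for the uncorrected iteration.

**Proof:** For Theorem 1, let $J$ be the rotation of $\mathbb R^2$ through a right angle, and let $g(z)=z+\|z\|_2^2Jz$. The only zero is the origin, and the Jacobian determinant is $1+3\|z\|_2^4$. A step of length $\alpha$ from $z\ne0$ to the origin would require $H(z)z=\alpha g(z)$, that is,

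$$z+3\|z\|_2^2Jz=\alpha\big(z+\|z\|_2^2Jz\big).$$

This forces both $\alpha=1$ and $\alpha=3$. So (17) never terminates from any $z_0\ne0$.

For Theorem 2, use the maximum norm and take

$$f(x,y)=(x+2y)^2+y^2-\tfrac1{108},\qquad z_0=(1,2).$$

Every point is regular, since $f$ is convex and $f(0)<0$. The smallest eigenvalue of the quadratic form is $3-2\sqrt2>1/6$. Hence $f>0$ whenever $|x|+|y|\ge1/3$.

For $\alpha_1\in[0,2]$ we get $z_1=(1-s,2-s)$ with $0\le s<29/17$, and $z_1$ is not a solution. The gradient at $z_1$ is $2(5-3s,\,12-7s)$, and its second component is positive. Thus $v_1$ is a multiple of $(d,1)$, where $|d|\le1$, and $d=1$ if $s<5/3$.

Along the second step, $x-dy$ keeps the value $(1-s)-d(2-s)$. This value is $-1$ if $s<5/3$, and at most $3-2s\le-1/3$ otherwise. So $|x|+|y|\ge1/3$ at $z_2$, and $z_2$ is not a solution. ¤

In [10], the inequality $\|z\|_2^2-b\le0$ is adjoined to (1). The function $f^o$ is half the sum of the squared violations of the enlarged system, and $C(z_0)=\{z\mid f^o(z)\le f^o(z_0)\}$. Assumption 2 of that memorandum requires that $C(z_0)$ contain a solution of (1), and that the enlarged system satisfy the LI condition throughout $C(z_0)$.

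**Proposition 4:** These two requirements are incompatible.

**Proof:** If $C(z_0)$ contains a solution of (1), it contains a solution $\hat z$ of least Euclidean norm. The Fritz John conditions [6] for this minimization give $(\lambda_0,\lambda)\ne0$ with

$$2\lambda_0\hat z^T+\lambda^TH(\hat z)=0,$$

where $\lambda_0$ and the last $q$ components of $\lambda$ are nonnegative. So the enlarged system violates the LI condition at $\hat z$. ¤

The obvious remedy is to delete the ball. When the Jacobians are evaluated at every step, the algorithm of [10] then takes the form (17), in the maximum norm, with all iterates in $C(z_0)$. No method of this form is globally convergent on the systems of Theorem 2.

**Proposition 5:** Consider the equations in $z=(t,s,x,y)$ given by

$$g^1=s+1,\qquad g^2=x-ts+10,\qquad g^3=y-tx. \tag{18}$$

They satisfy the LI condition everywhere. There is a nonempty open set of starting points with the following property: if (17) is used in the maximum norm, with nonnegative step lengths such that $\|g(z_i)\|_2\le\|g(z_0)\|_2$ for all $i$, then $g^1(z_i)>1$ for all $i$.

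**Proof:** The Jacobian with respect to $(s,x,y)$ is triangular with unit diagonal, so the LI condition holds. Let

$$S=\{z\mid t\ge100,\ |y+t|\le1,\ \|g(z)\|_2\le2\}.$$

The point $(200,\,0.045,\,-1,\,-200)$ is interior to $S$. On $S$ we have $|x+1|=|y+t-g^3|/t\le0.03$ and $ts=x+10-g^2\in[6.97,\,11.03]$. In particular $0<s<1$ and $g^1>1$.

Write $v=(\dot t,\dot s,\dot x,\dot y)$. The solutions of the linearized system form a line parametrized by $\dot t$, on which

$$\dot s=-(1+s),\qquad\dot y=a\dot t-b,\qquad t\dot x=\dot y-x\dot t+g^3, \tag{19}$$

where $a=ts+x\in(5,11)$ and $b=t^2+t(x+10)+g^3\ge t^2$.

The function $\max\{|\dot t|,|\dot y|\}$ has the unique minimizer $\dot t=b/(a+1)>800$, at which $\dot y=-\dot t$. There $|\dot s|<2$ and $|\dot x|\le(0.03\,\dot t+2)/100<\dot t$. This vector is therefore the unique solution of (4).

Consequently a step from a point of $S$ does not decrease $t$ and does not change $y+t$. If $z_0\in S$ and $\|g(z_i)\|_2\le\|g(z_0)\|_2$ for all $i$, the whole sequence stays in $S$. ¤

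By Theorem 2, some run solves (18) in at most four steps from each of these starting points.

## Conclusion

On regular quadratic systems, and near regular solutions of smooth systems, the best choice of parameters brings the number of Newton steps down to at most the number of unknowns. Proposition 5 shows that the usual restriction to a level set of the residual can prevent convergence altogether.

The parameters lie in the fixed cube $[-1,3]^n$, but finding them is itself a nonlinear problem, and we claim no gain in efficiency. We have not treated Jacobians refreshed at intermediate intervals, since the dependence on earlier iterates can destroy (7).

## Appendix

The following stability properties of linear systems are standard (see [15]). We include a proof of the form used above.

**Proposition 6:** Let $(\hat y,\hat A)$ be regular.

(a) There is a neighborhood of $(\hat y,\hat A)$ on which every pair is regular and, for some constant $\mu$,

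$$\min\{\|v\|\mid v\in L(y,A)\}\le\mu\,r(y).$$

(b) Let $(y_l,A_l)\to(\hat y,\hat A)$, let $\varepsilon_l\ge0$ converge to $\varepsilon$, and let $v_l$ minimize $\|v\|+\varepsilon_l\|v\|_2^2$ on $L(y_l,A_l)$. Then $\{v_l\}$ is bounded, and its accumulation points minimize $\|v\|+\varepsilon\|v\|_2^2$ on $L(\hat y,\hat A)$.

**Proof:** Let one prime denote the first $m$ rows and two primes the last $q$ rows. For $(y,A)$ near $(\hat y,\hat A)$ put

$$\pi(v)\triangleq v-A'^T(A'A'^T)^{-1}(y'+A'v), \tag{20}$$

with $\pi(v)=v$ if $m=0$. This vector satisfies $y'+A'\pi(v)=0$, depends continuously on $(y,A)$, and equals $v$ if $y'+A'v=0$. Let $\bar v\in L(\hat y,\hat A)$ satisfy the inequalities strictly.

(a) On a small neighborhood there are constants $c,\sigma>0$ such that

$$y''+A''\pi(\bar v)\le-\sigma,\quad\|\pi(\bar v)\|\le c,\quad y''+A''\pi(0)\le c\,r(y),\quad\|\pi(0)\|\le c\,r(y),$$

where the vector inequalities hold in each component. The first inequality shows that $(y,A)$ is regular. With $t=c\,r(y)/(c\,r(y)+\sigma)$, the vector $(1-t)\pi(0)+t\pi(\bar v)$ lies in $L(y,A)$ and has norm at most $(c+c^2/\sigma)\,r(y)$.

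(b) Let $v\in L(\hat y,\hat A)$, $0<t\le1$ and $u=(1-t)v+t\bar v$. For large $l$, the vector $\pi(u)$ formed with $(y_l,A_l)$ lies in $L(y_l,A_l)$, and these vectors converge to $u$. Hence

$$\limsup_{l\to\infty}\big(\|v_l\|+\varepsilon_l\|v_l\|_2^2\big)\le\|u\|+\varepsilon\|u\|_2^2.$$

Thus $\{v_l\}$ is bounded. Its accumulation points lie in $L(\hat y,\hat A)$ because $K$ is closed, and letting $t\to0$ shows that they are minimizers. ¤
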